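\documentclass[letterpaper,journal,onecolumn,12pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,thmtools,thm-restate,booktabs,tabularx,float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\bF}{\mathbb{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sA}{\mathsf{A}}
\DeclareMathOperator{\codim}{codim}

\title{A Freiman--Ruzsa theorem with quantum side information and the sample complexity of mixed state discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

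\begin{abstract}
We show that single-copy Holevo quantities determine, up to logarithmic factors, the sample complexity of discriminating any geometrically uniform ensemble of mixed states generated by $\bF_2^n$. Let $T$ be the largest ratio between the dimension of a subspace and the Holevo quantity of the states it labels. Then $\Omega(T)$ copies are necessary and $O(T\log(2T)\log^2(2n))$ copies suffice, in every Hilbert space dimension. Two of the three logarithms cannot be removed. The problem is equivalent to the mixing of a random walk whose steps leak quantum information. Our main tool is that Marton's polynomial Freiman--Ruzsa conjecture, proved classically in [Gowers et al., 2025], remains true under conditioning on a quantum system. The classical proof takes conditionally independent samples given the side information, which is impossible for a quantum system. We give a different proof that uses only independent copies of the whole state. The same argument gives a single-copy formula for the Holevo quantity of $k$ copies, up to a factor $O(\log k)$. As an application, dephasing every qubit at a constant rate increases the sample complexity of any linear class of binary phase states by at most logarithmic factors.
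\end{abstract}

\section{Introduction}
Suppose that one of $M$ known quantum states is chosen uniformly at random and we receive $k$ copies of it. Writing $p^*_{\mathrm{succ}}(k)$ for the best probability of naming the state, the sample complexity of the ensemble is
\begin{align}
k_{\min}(\epsilon)\coloneqq\min\{k:p^*_{\mathrm{succ}}(k)\geq1-\epsilon\}.
\end{align}
Two standard estimates use only single-copy data. The Holevo bound \cite{Holevo} gives a lower bound: the number of bits to be learned, divided by the information in one copy. The Barnum--Knill bound \cite{BK,Montanaro} gives an upper bound from pairwise fidelities. The latter can be too large by a factor $\log M$, which is polynomial in the number of qubits for typical learning problems. See \cite{Cheng} for a discussion of this gap.

Zhou and Leditzky \cite{ZL} recently expressed the sample complexity as a mixing time and characterized it by Dobrushin-type coefficients. These coefficients involve a supremum over the number of copies, so they still have to be estimated for each ensemble. For pure phase states, \cite{ZL} and \cite{AAGW} reduce the problem to a classical random walk, and \cite{ZL} bounds its mixing time when the feature map is triangular. That reduction does not cover mixed states, and hence does not cover noisy phase states.

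In this article we ask when the Holevo bound is attained. It counts information that may be inaccessible to any measurement of one copy, and it ignores the overlap between the information in different copies. We prove that these two effects together cost only logarithmic factors for every ensemble generated by $\bF_2^n$, pure or mixed, provided that the bound is applied to the worst subgroup. The reason is an inverse theorem: a large overlap between copies always comes from a subgroup.

\section{Overview of main results}\label{sec:main}
Theorem~\ref{thm:main} is the estimate for the sample complexity. It rests on two results about sums of random variables with quantum side information, Theorems~\ref{thm:pfr} and~\ref{thm:growth}. Throughout, $G=\bF_2^n$, Hilbert spaces are finite-dimensional, $H$ is the von Neumann entropy, and logarithms are binary. The letters $c,C$ denote positive absolute constants that may change from line to line.

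\subsection{A single-copy estimate for the sample complexity}
Let $\theta\mapsto U_\theta$ be a projective unitary representation of $G$ and let $\rho$ be any state. They generate the geometrically uniform (GU) ensemble $\rho_\theta=U_\theta\rho U_\theta^\dagger$, whose members we assume to be distinct. Examples are binary phase states and hypergraph states, the same states after any noise diagonal in the computational basis, and orbits of mixed states under Pauli operators. For a subspace $V\leq G$, set
\begin{align}\label{eq:T}
\chi(V)\coloneqq H\Big(\frac1{|V|}\sum_{\theta\in V}\rho_\theta\Big)-H(\rho),
\qquad
T\coloneqq\max_{V\neq0}\frac{\dim V}{\chi(V)}\in[1,\infty).
\end{align}

\begin{restatable}{thm}{Main}\label{thm:main}
For every GU ensemble generated by $\bF_2^n$ and every $\epsilon\in(0,\frac12)$,
\[
c_\epsilon\,T\;\leq\;k_{\min}(\epsilon)\;\leq\;C\,T\log(2T)\log^2(2n/\epsilon),
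\]
where $c_\epsilon>0$ depends only on $\epsilon$.
\end{restatable}

The lower bound is the usual Holevo--Fano argument, and the upper bound is new. Since $n=\log M$, the ratio of the two bounds depends on the number of states through $(\log\log M)^2$ instead of $\log M$. Example~\ref{ex:sharp} shows that the lower bound is attained and that a factor $\log(2T)\log(2n)$ is necessary in the upper bound.

\subsection{A Freiman--Ruzsa theorem with quantum side information}
Let $X$ be a $G$-valued random variable correlated with a quantum system $E$, and write $X/V$ for its image in $G/V$. Let $(X_i,E_i)$ be independent copies of $(X,E)$. The next result says that if adding two copies barely increases the conditional entropy, then $E$ essentially determines a coset of a fixed subspace containing $X$, and nothing more.

\begin{restatable}{thm}{PFR}\label{thm:pfr}
For every classical--quantum state of $(X,E)$ there is a subspace $V\leq G$ with
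\[
H(X/V\,|\,E)+\big(\dim V-H(X\,|\,X/V,E)\big)\leq2640\,\big(H(X_1+X_2\,|\,E_1E_2)-H(X|E)\big).
\]
\end{restatable}

Both terms on the left are nonnegative. For trivial $E$ this is, up to the constant, the entropic polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{GGMT}. Abbe, Sandon, Shashkov and Viazovska \cite[Corollary 5.5]{ASSV} deduce the case of classical $E$ by fixing a value of $E$. For quantum $E$, Nasser and Renes \cite{NR} proved a qualitative statement for a fixed group, and Hirche and Reeb \cite{HR} proved a quantitative one for $n=1$ with a logarithmic loss. We know of no earlier bound that is uniform in $n$.

We take from \cite{GGMT} the strategy of repeatedly passing to sums and fibres, the fibring identity, and the use of three variables that sum to zero. The last step in \cite{GGMT} applies the entropic Balog--Szemer\'edi--Gowers lemma and restarts from a conditional distribution. Both moves require copying the conditioning variable. We replace that step by an inequality for sixteen independent copies (Lemma~\ref{lem:key}), which follows from strong subadditivity. In particular, we do not use the classical theorem.

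\subsection{Entropy growth and the Holevo quantity of many copies}
Iterating Theorem~\ref{thm:pfr} shows only that entropy grows like a small power of the number of summands. To match the Holevo bound we need almost linear growth.

\begin{restatable}{thm}{Growth}\label{thm:growth}
Let $k\geq2$, $Z=X_1+\dots+X_k$ and $E^k=E_1\cdots E_k$. There is a subspace $V\leq G$ with
\[
H(Z\,|\,Z/V,E^k)\geq\frac23\dim V
\qquad\text{and}\qquad
H(Z/V\,|\,E^k)\geq\frac{c\,k}{\log k}\,H(X/V\,|\,E).
\]
\end{restatable}

The order $k/\log k$ is optimal. By Proposition~\ref{prop:walk} below, it follows that the Holevo quantity $\chi_k(G)$ of the ensemble $\{\rho_\theta^{\otimes k}\}$ satisfies
\begin{align}\label{eq:chik}
\frac{c}{\log k}\min_V\big(\codim V+k\chi(V)\big)\leq\chi_k(G)\leq\min_V\big(\codim V+k\chi(V)\big).
\end{align}

The closest earlier results concern classical variables. Cohen and Zakharov \cite{CZ} show that the entropy of a $k$-fold sum is additive up to a small error modulo a subspace of dimension $O_k(H(X))$, with a constant that also depends on the error. In \cite[Theorem 7.34]{LEE} it is shown that every distribution has a dense part that mixes in its affine span in logarithmically many steps. Theorem~\ref{thm:growth} allows quantum side information and has the optimal dependence on $k$.

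\subsection{Applications}
When the ensemble has further symmetries, few subspaces need to be checked in \eqref{eq:T}.

\begin{restatable}{cor}{Sym}\label{cor:sym}
Suppose a group $\Gamma\leq\mathrm{GL}_n(\bF_2)$ satisfies $\chi(\gamma V)=\chi(V)$ for all $\gamma\in\Gamma$ and $V\leq G$. Then the maximum defining $T$ is attained at a $\Gamma$-invariant subspace. If $\Gamma$ acts irreducibly, then $T=n/\chi(G)$.
\end{restatable}

Next, let $\mathcal C$ be an $n$-dimensional linear space of functions $f\colon\bF_2^N\to\bF_2$ with $f(0)=0$, and consider the phase states $2^{-N/2}\sum_y(-1)^{f(y)}|y\rangle$. Apply to each of the $N$ qubits the dephasing channel that multiplies off-diagonal entries by $\lambda\in(0,1]$. Let $k^{(\lambda)}$ be the sample complexity of the resulting ensemble at a fixed error $\epsilon\in(0,\frac12)$.

\begin{restatable}{cor}{Noise}\label{cor:noise}
For every $\mathcal C$ and $\lambda$,
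\[
k^{(\lambda)}=O_\epsilon\big(\lambda^{-2}k^{(1)}\log(2k^{(1)}/\lambda)\log^2(2n)\big).
\]
For phase states of fixed degree $d\geq2$, $k^{(\lambda)}$ equals $\lambda^{-2}N^{d-1}$ up to factors polylogarithmic in $N/\lambda$.
\end{restatable}

This holds even though, for fixed $\lambda<1$, a noisy copy has exponentially small fidelity with the noiseless state.

\subsection{Summary of results in a table}
\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}p{0.34\textwidth}Xl@{}}
\toprule
\textbf{Setting}&\textbf{Result}&\textbf{Reference}\\
\midrule
Mixed GU ensembles over $\bF_2^n$&$\Omega_\epsilon(T)\leq k_{\min}\leq O_\epsilon(T\log(2T)\log^2(2n))$&Theorem~\ref{thm:main}\\
Two summands, quantum side information&Distance to a subspace is at most a constant times the entropy increase&Theorem~\ref{thm:pfr}\\
$k$ summands, quantum side information&Growth by $\Omega(k/\log k)$ modulo a mostly filled subspace&Theorem~\ref{thm:growth}\\
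Irreducible extra symmetry&$T=n/\chi(G)$&Corollary~\ref{cor:sym}\\
Dephased linear classes of phase states&Overhead at most $\lambda^{-2}$, up to logarithms&Corollary~\ref{cor:noise}\\
\bottomrule
\end{tabularx}
\caption{Main results.}
\end{table}

\subsection{Organization of this article}
Section~\ref{sec:prelim} sets up a calculus of sums and fibres. Sections~\ref{sec:pfr}, \ref{sec:growth} and~\ref{sec:sample} prove Theorems~\ref{thm:pfr}, \ref{thm:growth} and~\ref{thm:main}, in this order. Section~\ref{sec:app} contains the applications.

\section{Preliminaries}\label{sec:prelim}
\subsection{Entropy with quantum side information}
Conditioned on a fixed quantum system, entropies of classical variables obey the usual rules. They are nonnegative, satisfy the chain rule, and decrease under further conditioning, the last by strong subadditivity. They are also additive over independent systems. We write $h_2$ for the binary entropy and $\phi(\sigma,\tau)=\|\sqrt\sigma\sqrt\tau\|_1$ for the root fidelity. Besides the Holevo and Fano inequalities, we use the following published facts.
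\begin{enumerate}
\item[(F1)] The optimal probability of guessing $X$ from $E$ is at least $2^{-H(X|E)}$ \cite{KRS,TCR}.
\item[(F2)] For every state $\sigma_{ABC}$ there is a channel $\mathcal R\colon B\to BC$ with $\phi(\sigma_{ABC},\mathcal R(\sigma_{AB}))\geq2^{-I(A;C|B)/2}$ \cite{FR}.
\item[(F3)] $H(X|E)$ is continuous in trace distance, with a modulus that depends only on the alphabet size of $X$ \cite{AF}.
\item[(F4)] States $\sigma_i$ with prior probabilities $p_i$ can be discriminated with error at most $\sum_{i\neq j}\sqrt{p_ip_j}\,\phi(\sigma_i,\sigma_j)$ \cite{BK}.
\end{enumerate}

\subsection{Sources, sums and fibres}
A \emph{source} $\sX=(X|E)$ on $G$ is a $G$-valued variable $X$ with side information $E$, which may have classical and quantum parts. Its entropy is $H(\sX)\coloneqq H(X|E)$. We identify sources that differ by adding to $X$ a function of classical side information, by an isometry on $E$, or by adjoining an independent system to $E$. None of these changes any entropy below.

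For sources $\sX=(X|E)$ and $\sY=(Y|E')$, always taken independent, define the \emph{sum} and the \emph{fibre}
\begin{align}
\sX+\sY\coloneqq(X+Y\,|\,EE'),\qquad \sX\wedge\sY\coloneqq(X\,|\,X+Y,EE').
\end{align}
These are the two operations of polar coding \cite{Arikan,NR}. Both are commutative and associative, and the chain rule gives
\begin{align}\label{eq:chain}
H(\sX+\sY)+H(\sX\wedge\sY)=H(\sX)+H(\sY).
\end{align}
Every occurrence of a source in an expression denotes a fresh independent copy, and $k\sX$ is the sum of $k$ copies.

Write $\sX\preceq\sY$ if $\sX$ arises from $\sY$ by enlarging the side information. Then $H(\sX)\leq H(\sY)$. Both operations preserve $\preceq$, and
\begin{align}
\sX\wedge\sY\preceq\sX\preceq\sX+\sY,
\end{align}
where the second relation follows by revealing $Y$. Define
\begin{align}
\partial(\sX|\sY)\coloneqq H(\sX+\sY)-H(\sY)=H(\sX)-H(\sX\wedge\sY)=I(X;X+Y\,|\,EE')
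\end{align}
and $D(\sX,\sY)\coloneqq\partial(\sX|\sY)+\partial(\sY|\sX)$, which is twice the entropic Ruzsa distance.

A subspace $V$ also denotes the source that is uniform on $V$ and has no side information. With $\sX/V\coloneqq(X/V\,|\,E)$, a source on $G/V$, we have
\begin{align}\label{eq:subspace}
H(\sX\wedge V)=H(X\,|\,X/V,E),\qquad
\partial(\sX|V)=H(\sX/V),\qquad
\partial(V|\sX)=\dim V-H(\sX\wedge V).
\end{align}

The next lemma is the Kaimanovich--Vershik and Ruzsa calculus \cite{KV,Tao}. Its standard proof allows quantum side information.

\begin{lem}\label{lem:calc}
For all sources $\sX,\sY,\sZ$:
\begin{enumerate}
\item[(a)] $\partial(\sX|\sY)\geq\max\{0,H(\sX)-H(\sY)\}$.
\item[(b)] $\partial(\sX|\sY+\sZ)\leq\partial(\sX|\sY)$ and $\partial(\sX\wedge\sZ|\sY)\leq\partial(\sX|\sY)$.
\item[(c)] $\partial(\sX+\sZ|\sY)\leq\partial(\sX|\sY)+\partial(\sZ|\sY)$ and $\partial(\sX|\sY\wedge\sZ)\leq\partial(\sX|\sY)+\partial(\sX|\sZ)$.
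\item[(d)] $\partial(\sX|\sZ)\leq\partial(\sX|\sY)+\partial(\sY|\sZ)$. Hence $D$ satisfies the triangle inequality.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) follows from $\sX,\sY\preceq\sX+\sY$. Part (b) follows from $\sX\wedge\sY\preceq\sX\wedge(\sY+\sZ)$ and $(\sX\wedge\sZ)+\sY\preceq\sX+\sY$. For (c), apply (b) to the identities
\[
\partial(\sX+\sZ|\sY)=\partial(\sX|\sY+\sZ)+\partial(\sZ|\sY),\qquad
\partial(\sX|\sY\wedge\sZ)=\partial(\sX\wedge\sZ|\sY)+\partial(\sX|\sZ).
\]
For (d), use $\partial(\sX|\sZ)\leq H(\sX+\sY+\sZ)-H(\sZ)=\partial(\sX|\sY+\sZ)+\partial(\sY|\sZ)$ and (b).
\end{proof}

\subsection{The fibring identity}
Put $S\sX\coloneqq\sX+\sX$ and $F\sX\coloneqq\sX\wedge\sX$. A word $w$ in the letters $S,F$ acts from right to left, and $|w|$ is its length. Define
\begin{align}
d(\sX)&\coloneqq\partial(\sX|\sX)=H(S\sX)-H(\sX)=H(\sX)-H(F\sX),\\
J(\sX)&\coloneqq H(FS\sX)-H(SF\sX).
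\end{align}
In terms of four copies,
\begin{align}\label{eq:FS}
FS\sX=(X_1+X_2\,|\,X_1+X_2+X_3+X_4,\,E^4),\qquad
SF\sX=(X_1+X_2\,|\,X_1+X_3,\,X_2+X_4,\,E^4).
\end{align}
Thus $SF\sX\preceq FS\sX$ and $J(\sX)\geq0$. Applying \eqref{eq:chain} to two copies of $F\sX$ gives a form of the fibring identity of \cite{GGMT}:
\begin{align}\label{eq:fibring}
H(FS\sX)+H(FF\sX)=2H(F\sX)+J(\sX).
\end{align}

\section{The Freiman--Ruzsa theorem with quantum side information}\label{sec:pfr}
\subsection{An inequality for sixteen copies}
The following lemma is the main new step. It says that when $J$ is small for both $\sX$ and $\sA=FS\sX$, adding an independent copy of $F\sA$ to $S\sA$ hardly changes the entropy.

\begin{lem}\label{lem:key}
For every source $\sX$, the source $\sA=FS\sX$ satisfies
\begin{align}
\partial(F\sA\,|\,S\sA)\leq J(\sA)+2J(\sX).
\end{align}
\end{lem}
\begin{proof}
From four copies of $\sX$ form
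\[
A=X_1+X_2,\qquad A'=X_1+X_3,\qquad A''=X_2+X_3,\qquad R=(X_1+X_2+X_3+X_4,\,E^4).
\]
In characteristic two, $A+A'=A''$. Permuting the four copies shows that $(A|R)$, $(A'|R)$ and $(A''|R)$ all equal $\sA$. By \eqref{eq:FS}, $I(A;A'|R)=J(\sX)$.

Now take four independent copies $(A_i,A_i',A_i'',R_i)$ of this system. For the rest of the proof, all entropies of variables are conditioned on $R_1R_2R_3R_4$. Put
\[
K=A_3+A_4,\qquad P=A_1'+A_2',\qquad L=(A_1'+A_3',\;A_2'+A_4').
\]
The source $(A_3|K)$ is $F\sA$. The variable $P$ comes from the other two copies and represents $S\sA$. Therefore
\begin{align}
\partial(F\sA|S\sA)&=I(A_3;A_3+P\,|\,K)\leq I(A_3;A_3+P,L\,|\,K)\notag\\
&=H(L|K)+H(A_3+P\,|\,K,L)-H(P,L\,|\,A_3,A_4).\label{eq:three}
\end{align}
The first term in \eqref{eq:three} is at most $H(L)$.

For the second term, adding the first component of $L$ to $A_3+P$ gives $A_3''+A_2'$. Adding $K$ to both components of $L$, and summing, as in $K+(A_1'+A_3')+(A_2'+A_4')$, gives $A_3''+A_2'+A_4''+A_1'$. Hence
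\[
H(A_3+P\,|\,K,L)\leq H(A_3''+A_2'\,|\,A_3''+A_2'+A_4''+A_1')=H(FS\sA).
\]
The equality holds because $A_1',A_2',A_3'',A_4''$ are four independent copies of $\sA$.

For the third term, $(P,L)$ is a function of $A_1',\dots,A_4'$, so
\[
I(P,L;A_3,A_4)\leq I(A_3';A_3)+I(A_4';A_4)=2J(\sX).
\]
Also $H(P|L)=H(SF\sA)$ by \eqref{eq:FS}. Thus $H(P,L|A_3,A_4)\geq H(L)+H(SF\sA)-2J(\sX)$. Substituting the three estimates into \eqref{eq:three} proves the lemma.
\end{proof}

We will use this twice in the following form.

\begin{lem}\label{lem:slack}
Let $a,b\in\mathbb R$ and $e(\sY)\coloneqq aH(\sY)-H(F\sY)-b$. If $e(w\sX)\geq0$ for all words with $|w|\leq3$, then $\sA=FS\sX$ satisfies
\begin{align}
e(\sA)\leq4e(\sX),\qquad\partial(F\sA|S\sA)\leq8e(\sX).
\end{align}
\end{lem}
\begin{proof}
By \eqref{eq:chain} and \eqref{eq:fibring}, $e(S\sY)+e(F\sY)+J(\sY)=2e(\sY)$ for every $\sY$. Taking $\sY=\sX$, $S\sX$ and $\sA$, and dropping nonnegative terms, gives
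\[
e(S\sX)+J(\sX)\leq2e(\sX),\qquad e(\sA)\leq2e(S\sX),\qquad J(\sA)\leq2e(\sA).
\]
So $e(\sA)\leq4e(\sX)$ and $J(\sA)+2J(\sX)\leq4e(S\sX)+4J(\sX)\leq8e(\sX)$. Now apply Lemma~\ref{lem:key}.
\end{proof}

\subsection{Reducing the doubling}
\begin{prop}\label{prop:decrement}
For every source $\sX$ there is a word $w$ with $|w|\leq5$ such that
\begin{align}
d(w\sX)\leq\tfrac{79}{80}\,d(\sX),\qquad D(\sX,w\sX)\leq33\,d(\sX).
\end{align}
\end{prop}
\begin{proof}
Write $d=d(\sX)$. If $w$ has $s$ letters $S$ and $f$ letters $F$, induction with Lemma~\ref{lem:calc}(b),(c) gives $\partial(w\sX|\sX)\leq2^sd$ and $\partial(\sX|w\sX)\leq2^fd$. So the second bound holds whenever $|w|\leq5$. If $d=0$, take the empty word.

Let $d>0$ and $\eta=\frac1{80}$, and suppose that $d(w\sX)>(1-\eta)d$ whenever $|w|\leq5$. Apply Lemma~\ref{lem:slack} with $e(\sY)=d(\sY)-(1-\eta)d$, for which $e(\sX)=\eta d$. It gives
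\[
d(\sA)\leq(1+3\eta)d,\qquad\partial(F\sA|S\sA)\leq8\eta d.
\]
The source $S^3F\sA$ is a sum of eight copies of $F\sA$. By Lemma~\ref{lem:calc}(a),(c), we get $H(S^3F\sA)-H(S\sA)\leq64\eta d$. On the other hand,
\begin{align*}
H(S^3F\sA)-H(S\sA)&=d(F\sA)+d(SF\sA)+d(S^2F\sA)-2d(\sA)\\
&\geq3(1-\eta)d-2(1+3\eta)d=(1-9\eta)d.
\end{align*}
Hence $73\eta\geq1$, a contradiction.
\end{proof}

Iterating the proposition drives $d$ to zero while the group stays fixed. So only a qualitative statement is needed at the end, although it must be uniform in the dimension of $E$. Such a statement is essentially contained in \cite{NR}. We include a short proof.

\begin{lem}\label{lem:limit}
Let $\sX_j$ be sources on a fixed $G$ with $d(\sX_j)\to0$. Then there is a subspace $V$ such that $D(\sX_j,V)\to0$ along a subsequence.
\end{lem}
\begin{proof}
We suppress $j$. Let $z$ be uniform on $G$, let $O_i=(z+X_i,E_i)$, and let $\omega_z$ be the state of $O_i$ given $z$. Then $H(z|O_1)=H(\sX)$ and $H(z|O_1O_2)=H(F\sX)$, so $I(z;O_2|O_1)=d(\sX)\to0$. Since $G$ is fixed, (F2) gives channels $\mathcal R$ with $\|\mathcal R(\omega_z)-\omega_z\otimes\omega_z\|_1\to0$ for every $z$.

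The number $\phi_u=\phi(\omega_z,\omega_{z+u})$ does not depend on $z$. Fidelity is monotone under channels, multiplicative, and continuous in trace distance uniformly in the dimension. Hence $\phi_u\leq\phi_u^2+o(1)$. Along a subsequence, every $\phi_u$ therefore tends to $0$ or to $1$. The set $V$ of those $u$ with limit $1$ is a subspace, by the triangle inequality for the trace distance.

States in the same coset of $V$ have vanishing trace distance, and states in different cosets have vanishing fidelity. By (F4), $z/V$ can be decoded from $O_1$ with vanishing error. Fano's inequality gives $\partial(\sX|V)=H(z/V\,|\,O_1)\to0$. Finally, $\partial(V|\sX)$ is the Holevo quantity of the uniform ensemble $\{\omega_z\}_{z\in V}$, which tends to $0$ by (F3).
\end{proof}

\PFR*
\begin{proof}
By \eqref{eq:subspace}, the claim is $D(\sX,V)\leq2640\,d(\sX)$. Put $\sX_0=\sX$ and obtain $\sX_{j+1}$ from $\sX_j$ by Proposition~\ref{prop:decrement}. Then $d(\sX_j)\leq(79/80)^jd(\sX)$. For every $V$ and $j$,
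\[
D(\sX,V)\leq\sum_{i<j}D(\sX_i,\sX_{i+1})+D(\sX_j,V)\leq33\cdot80\,d(\sX)+D(\sX_j,V).
\]
Take $V$ from Lemma~\ref{lem:limit} and let $j\to\infty$ along the subsequence.
\end{proof}

\section{Almost linear growth of entropy}\label{sec:growth}
Call a source $\sY$ \emph{evasive} if $H(\sY\wedge V)\leq\frac23\dim V$ for every subspace $V$. This property passes to every $\sY'\preceq\sY$. For evasive $\sY$, \eqref{eq:subspace} gives $H(\sY\wedge V)\leq2\partial(V|\sY)$, and so
\[
H(\sY)=\partial(\sY|V)+H(\sY\wedge V)\leq2D(\sY,V)\qquad\text{for every }V.
\]
Theorem~\ref{thm:pfr} now yields
\begin{align}\label{eq:beta}
H(F\sY)\leq\beta H(\sY)\quad\text{for evasive }\sY,\qquad\beta\coloneqq1-\tfrac1{5280}.
\end{align}

Say that $\sX$ has \emph{depth} $m$ if $S^m\sX$ is evasive. Then $\sX$ also has every smaller depth, $F\sX$ has depth $m$, and $S\sX$ has depth $m-1$ if $m\geq1$. Since $H(S\sX)=2H(\sX)-H(F\sX)$, the task is to show that $H(F\sX)$ is small when the depth is large. We first prove a bound that loses a power of $\log k$ in Theorem~\ref{thm:growth}, and then use it to obtain the optimal one.

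\subsection{A first bound on the fibre}
\begin{lem}\label{lem:first}
If $\sX$ has depth $m$, then $H(F\sX)\leq\dfrac{C}{m+1}H(\sX)$.
\end{lem}
\begin{proof}
Let $r_m$ be the least $r\geq0$ such that $H(F\sY)\leq rH(\sY)$ for all sources of depth $m$ on all the groups $\bF_2^n$. The sequence $r_m$ is nonincreasing, and $r_0\leq\beta$ by \eqref{eq:beta}. Fix an absolute constant $j\in\mathbb N$ with $\beta^{j-1}\leq\frac14$.

Let $\sX$ have depth $m+3$, and put $r=r_m$, $\sA=FS\sX$ and $e(\sY)=rH(\sY)-H(F\sY)$. All sources $w\sX$ with $|w|\leq3$ have depth $m$, so Lemma~\ref{lem:slack} applies. The source $F^jS\sA$ is a fibre of $2^j$ copies of $S\sA$. By Lemma~\ref{lem:calc}(a),(c),
\[
H(F\sA)\leq H(F^jS\sA)+2^j\partial(F\sA|S\sA)\leq H(F^jS\sA)+2^{j+3}e(\sX).
\]
Every $F^iS\sA$ has depth $m$, so $H(F^jS\sA)\leq r^jH(S\sA)\leq2r^jH(\sA)\leq\frac r2H(\sA)$. Also $H(F\sA)=rH(\sA)-e(\sA)\geq rH(\sA)-4e(\sX)$. Together these give
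\[
e(\sX)\geq c\,rH(\sA)\geq c\,rH(F\sX),
\]
where the last step uses $F\sX\preceq FS\sX$. By the definition of $e$, this says $(1+cr)H(F\sX)\leq rH(\sX)$. Hence $r_{m+3}\leq r_m/(1+cr_m)$. So $1/r_m$ increases by at least $c$ every three steps, with the convention $1/0=\infty$.
\end{proof}

\subsection{The optimal bound}
\begin{lem}\label{lem:sharp}
If $\sX$ has depth $m$, then $H(F\sX)\leq C\,2^{-m}H(S^m\sX)$.
\end{lem}
\begin{proof}
We show that the potential
\begin{align}
\Psi(\sY)\coloneqq H(F\sY)+\tfrac12\big(H(FFS\sY)-H(FF\sY)\big)
\end{align}
almost doubles under $S$. Since $\sY\preceq S\sY$, we have $H(F\sY)\leq\Psi(\sY)\leq2H(\sY)$.

Put $\sA=FS\sY$. By \eqref{eq:fibring},
\[
\Psi(S\sY)-2\Psi(\sY)=J(\sY)-\tfrac32H(F\sA)+\tfrac12H(FFSS\sY).
\]
We have $S\sA=SF(S\sY)\preceq FS(S\sY)$. Applying $F$, and then \eqref{eq:fibring} for $\sA$, gives
\[
H(FFSS\sY)\geq H(FS\sA)=2H(F\sA)+J(\sA)-H(FF\sA).
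\]
With Lemma~\ref{lem:key} we obtain
\begin{align}
2\big(\Psi(S\sY)-2\Psi(\sY)\big)&\geq2J(\sY)+J(\sA)-H(F\sA)-H(FF\sA)\notag\\
&\geq\partial(F\sA|S\sA)-H(F\sA)-H(FF\sA).\label{eq:Psi}
\end{align}

Suppose that $\sY$ has depth $\ell\geq\ell_0$, where $\ell_0$ is a large absolute constant. Then $\sA$ and $F\sA$ have depth $\ell-1$, and Lemma~\ref{lem:first} gives
\[
H(F\sA)\leq C\ell^{-1}H(\sA),\qquad H(FF\sA)\leq C\ell^{-2}H(\sA).
\]
Let $j=\lceil2\log\ell\rceil$. The sources $S^iF\sA$ with $i\leq j$ have depth $\lceil\ell/2\rceil$. By Lemma~\ref{lem:first}, applying $S$ to any of them multiplies its entropy by at least $2(1-C/\ell)$. Lemma~\ref{lem:calc}(a),(c) then gives
\begin{align*}
\partial(F\sA|S\sA)&\geq2^{-j}\big(H(S^jF\sA)-H(S\sA)\big)\\
&\geq\Big(1-\frac{Cj}{\ell}\Big)H(F\sA)-\frac2{\ell^2}H(\sA)
\geq H(F\sA)-\frac{C\log\ell}{\ell^2}H(\sA).
\end{align*}
Insert these bounds in \eqref{eq:Psi} and use $H(\sA)\leq\Psi(S\sY)$. The result is
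\[
2\Psi(\sY)\leq\Big(1+\frac{C\log\ell}{\ell^2}\Big)\Psi(S\sY).
\]
The product of these factors over $\ell\geq\ell_0$ converges. For $m\geq\ell_0$, taking $\sY=\sX,S\sX,\dots$ in turn yields
\[
H(F\sX)\leq\Psi(\sX)\leq C\,2^{-(m-\ell_0)}\Psi(S^{m-\ell_0}\sX)\leq C\,2^{-m}H(S^m\sX).
\]
For $m<\ell_0$ the claim follows from $H(F\sX)\leq H(S^m\sX)$.
\end{proof}

\Growth*
\begin{proof}
Choose $V$ to maximize $H(k\sX\wedge V)-\frac23\dim V$. Comparison with the zero subspace gives the first inequality. For every $W\geq V$, maximality gives
\[
H(Z/V\,|\,Z/W,E^k)=H(k\sX\wedge W)-H(k\sX\wedge V)\leq\tfrac23\dim(W/V).
\]
So, with $\sY=\sX/V$, the source $k\sY$ on $G/V$ is evasive, and $\sY$ has depth $m=\lfloor\log k\rfloor$. For $0\leq i<m$, Lemma~\ref{lem:sharp} applied to $S^i\sY$ gives
\[
2^{-i}H(S^i\sY)-2^{-i-1}H(S^{i+1}\sY)=2^{-i-1}H(FS^i\sY)\leq C\,2^{-m}H(S^m\sY).
\]
Summing over $i$, we get $H(\sY)\leq C(m+1)2^{-m}H(S^m\sY)\leq Ck^{-1}(\log k)H(k\sY)$.
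\end{proof}

\begin{cor}\label{cor:fill}
There is an absolute constant $C_0\geq2$ with the following property. Let $\delta\in(0,1]$, and suppose $H(\sX/V)\geq\delta\codim V$ for all $V\leq G$. Then $H(k\sX)\geq\frac23\dim G$ for
\begin{align}
k=k(\delta)\coloneqq\lceil C_0\,\delta^{-1}\log(2/\delta)\rceil.
\end{align}
\end{cor}
\begin{proof}
The subspace of Theorem~\ref{thm:growth} satisfies $\codim V\geq H(k\sX/V)\geq(c\delta k/\log k)\codim V$. For large $C_0$ the factor $c\delta k/\log k$ exceeds $1$, so $V=G$. The first inequality of that theorem is then the claim.
\end{proof}

\section{Sample complexity of geometrically uniform mixed state ensembles}\label{sec:sample}
We use Corollary~\ref{cor:fill} twice. Applied to a walk on the character group, it shows that $O(T\log(2T))$ copies carry two thirds of the information about every subspace. Applied to the unknown label itself, it shows that further blocks of copies remove the remaining uncertainty.

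\subsection{A random walk with quantum side information}
Let $\chi_k(V)$ be the Holevo quantity of the uniform ensemble $\{\rho_\theta^{\otimes k}\}_{\theta\in V}$, so that $\chi_1=\chi$. The following is the mixed state counterpart of the abelian walk in \cite{ZL}. It is an instance of the duality of classical--quantum channels \cite{Renes}.

\begin{prop}\label{prop:walk}
For every GU ensemble generated by $G$ there is a source $\sX$ on $G$ such that
\begin{align}
\chi_k(V)=H(k\sX/V^\perp)\qquad\text{for all }k\geq1\text{ and }V\leq G.
\end{align}
\end{prop}
\begin{proof}
Replace $U_\theta$ by $U_\theta\otimes\overline{U}_\theta$ and tensor $\rho$ with the maximally mixed state. This changes no Holevo quantity and makes $U$ an ordinary representation. So $U_\theta=\sum_x(-1)^{\theta\cdot x}\Pi_x$ for a projective measurement $\{\Pi_x\}_{x\in G}$. Purify $\rho$ by a system $E$, and let $X$ be the outcome of this measurement.

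Averaging $\rho_\theta^{\otimes k}$ over $\theta\in V$ is the pinching of $\rho^{\otimes k}$ by the projective measurement of $Y=(X_1+\dots+X_k)/V^\perp$. Given $Y$, the joint state with $E^k$ is still pure. Hence the pinched state has entropy $H(Y,E^k)$, while $H(\rho^{\otimes k})=H(E^k)$. Subtracting gives the claim.
\end{proof}

In particular $\chi_k(V)\leq k\chi(V)$. The upper bound in \eqref{eq:chik} follows from $H(k\sX)\leq\dim V^\perp+H(k\sX/V^\perp)$. The lower bound follows by adding the two inequalities in Theorem~\ref{thm:growth}.

\subsection{Contraction of the remaining uncertainty}
\begin{prop}\label{prop:contract}
Suppose $H(\sZ\wedge V)\leq\frac13\dim V$ for all $V\leq G$. Then every source $\sY$ with $h=H(\sY)>0$ satisfies
\begin{align}
H(\sY\wedge\sZ)\leq\Big(1-\frac{c}{\log(2n/h)}\Big)h.
\end{align}
\end{prop}
\begin{proof}
We use a filtration of Harder--Narasimhan type \cite{HN}. Put $V_0=0$. As long as $V_{i-1}\neq G$, choose $V_i\supsetneq V_{i-1}$ to maximize
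\[
\delta_i=\frac{H(\sY\wedge V_i)-H(\sY\wedge V_{i-1})}{n_i},\qquad n_i=\dim(V_i/V_{i-1}).
\]
The subspace $V_{i+1}$ was also a candidate at step $i$, with a ratio that is a weighted average of $\delta_i$ and $\delta_{i+1}$. Therefore $1\geq\delta_1\geq\delta_2\geq\dots\geq0$. Moreover $\sum_in_i=n$ and $\sum_in_i\delta_i=h$.

For any source $\sX=(X|E)$, let $\sX_{[i]}=(X/V_{i-1}\,|\,X/V_i,E)$. After subtracting a representative of the known coset $X/V_i$, this is a source on $V_i/V_{i-1}$. Its entropy is $H(\sX\wedge V_i)-H(\sX\wedge V_{i-1})$, so these entropies sum to $H(\sX)$. Revealing both cosets shows that $\sY_{[i]}+\sZ_{[i]}\preceq(\sY+\sZ)_{[i]}$. Hence
\begin{align}\label{eq:split}
\partial(\sY|\sZ)\geq\sum_i\partial(\sY_{[i]}|\sZ_{[i]}).
\end{align}

For $V_{i-1}\leq V\leq V_i$, the quotient of $\sY_{[i]}$ by $V/V_{i-1}$ has entropy
\[
H(\sY\wedge V_i)-H(\sY\wedge V)\geq\delta_i\dim(V_i/V),
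\]
by the choice of $V_i$. If $\delta_i>0$, Corollary~\ref{cor:fill} therefore gives $H(k_i\sY_{[i]})\geq\frac23n_i$ for $k_i=k(\delta_i)$. By Lemma~\ref{lem:calc}(a),(c),
\[
\partial(\sY_{[i]}|\sZ_{[i]})\geq\frac1{k_i}\Big(\frac23n_i-H(\sZ_{[i]})\Big).
\]
This also holds for $\delta_i=0$ if we set $1/k_i=0$.

The weights $1/k_i$ are nonnegative and nonincreasing. The partial sums of $\frac13n_i-H(\sZ_{[i]})$ equal $\frac13\dim V_i-H(\sZ\wedge V_i)\geq0$. Summation by parts in \eqref{eq:split} thus gives
\[
\partial(\sY|\sZ)\geq\frac13\sum_i\frac{n_i}{k_i}
\geq c\sum_{\delta_i>0}\frac{n_i\delta_i}{\log(2/\delta_i)}
\geq\frac{c\,h^2}{\sum_{\delta_i>0}n_i\delta_i\log(2/\delta_i)}
\geq\frac{c\,h}{\log(2n/h)}.
\]
The last two steps are the Cauchy--Schwarz inequality and the concavity of $\delta\log(2/\delta)$. Since $\partial(\sY|\sZ)=h-H(\sY\wedge\sZ)$, the proof is complete.
\end{proof}

\subsection{Proof of the main estimate}
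\Main*
\begin{proof}
\emph{Upper bound.} Let $\Theta_k$ be the source consisting of a uniform label $\theta$ with side information $\rho_\theta^{\otimes k}$. By covariance, $H(\Theta_k\wedge V)=\dim V-\chi_k(V)$. We also have
\begin{align}\label{eq:copies}
\Theta_k\wedge\Theta_l=\Theta_{k+l}.
\end{align}
Indeed, for independent uniform labels $\theta,\theta'$, the sum $\theta+\theta'$ is independent of $\theta$. Knowing it, one can rotate $\rho_{\theta'}^{\otimes l}$ into $\rho_\theta^{\otimes l}$.

Let $\sX$ be the source of Proposition~\ref{prop:walk} and put $k_0=k(1/T)$. Fix $V\leq G$. Each quotient of $\sX/V^\perp$ has the form $\sX/W^\perp$ with $W\leq V$, and has entropy $\chi(W)\geq T^{-1}\dim(G/W^\perp)$. Corollary~\ref{cor:fill} on $G/V^\perp$ gives $\chi_{k_0}(V)\geq\frac23\dim V$. As $V$ was arbitrary, $\sZ=\Theta_{k_0}$ satisfies the hypothesis of Proposition~\ref{prop:contract}.

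Put $h_j=H(\Theta_{jk_0})$ and $u_j=\log(2n/h_j)\geq1$. As long as these entropies are positive, \eqref{eq:copies} and Proposition~\ref{prop:contract} give $h_{j+1}\leq(1-c/u_j)h_j$. Hence $u_{j+1}\geq u_j+c/u_j$, and so $u_j^2\geq2cj$. It follows that $h_j\leq\epsilon$ for some $j\leq C\log^2(2n/\epsilon)$. By (F1), $p^*_{\mathrm{succ}}(jk_0)\geq2^{-\epsilon}\geq1-\epsilon$.

\emph{Lower bound.} Let $k=k_{\min}(\epsilon)$. Averaging an optimal measurement over $G$ gives one that succeeds with probability at least $1-\epsilon$ for every label. Use it when $\theta$ is uniform on a subspace $V$ of dimension $b\geq1$, replacing any answer outside $V$ by $0$. The Holevo and Fano inequalities give
\[
k\chi(V)\geq\chi_k(V)\geq b-h_2(\epsilon)-\epsilon\log(2^b-1).
\]
For $\epsilon<\frac12$, the right side is positive for every $b\geq1$, and its ratio to $b$ tends to $1-\epsilon$. So it is at least $c_\epsilon b$.
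\end{proof}

\begin{rem}
Every source arises in Proposition~\ref{prop:walk}: extend it to a pure state $\sum_x|x\rangle|\varphi_x\rangle_{E'E}$, trace out $E$, and let $U_\theta$ multiply $|x\rangle$ by $(-1)^{\theta\cdot x}$. Moreover $H(\Theta_k)=n-H(k\sX)$. So the proof also bounds the mixing time of an arbitrary random walk on $\bF_2^n$ as seen by an observer who holds quantum information about each step. Suppose $T=\max_{V\neq G}\codim V/H(X/V|E)$ is finite and $\epsilon<\frac12$. Then the first $k$ with $H(X_1+\dots+X_k|E^k)\geq n-\epsilon$ lies between $T/2$ and $CT\log(2T)\log^2(2n/\epsilon)$. The lower bound holds because this condition forces $kH(X/V|E)\geq\codim V-\epsilon$ for every $V$.
\end{rem}

\begin{ex}\label{ex:sharp}
First let $\rho_\theta$ reveal $\theta$ with probability $p$ and output an erasure symbol otherwise. Then $T=1/p$ and $k_{\min}=\Theta_\epsilon(T)$, so the lower bound is attained. The pairwise bound (F4) gives only $O_\epsilon(Tn)$ here.

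Next let $p\leq\frac14$ and consider the states $\bigotimes_{i=1}^n\big(\sqrt{1-p}\,|0\rangle+(-1)^{\theta_i}\sqrt p\,|1\rangle\big)$. The source $\sX$ consists of $n$ independent Bernoulli$(p)$ bits. For each $V$, some $\dim V$ coordinates together with $X/V$ determine $X$. So $H(\sX\wedge V)\leq h_2(p)\dim V$, which gives $T=1/h_2(p)$. The optimal success probability is the product of $n$ Helstrom probabilities,
\[
p^*_{\mathrm{succ}}(k)=2^{-n}\Big(1+\sqrt{1-(1-2p)^{2k}}\Big)^n.
\]
Hence $k_{\min}=\Theta_\epsilon(p^{-1}\log(2n))=\Theta_\epsilon(T\log(2T)\log(2n))$.

The same source with $p=1/(100k)$ has $H(k\sX\wedge V)\leq h_2(\frac1{100})\dim V$. So only $V=0$ can occur in Theorem~\ref{thm:growth}. Since $H(k\sX)/H(\sX)=O(k/\log k)$, that theorem is optimal up to the constant.
\end{ex}

\section{Applications}\label{sec:app}
\subsection{Ensembles with additional symmetry}
\Sym*
\begin{proof}
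By Proposition~\ref{prop:walk}, $\chi(V)=H(X/V^\perp\,|\,E)$. The pair $(X/V^\perp,X/W^\perp)$ is equivalent to $X/(V+W)^\perp$, and each of its members determines $X/(V\cap W)^\perp$. Hence
\[
\chi(V+W)+\chi(V\cap W)\leq\chi(V)+\chi(W).
\]
The function $T\chi(V)-\dim V$ is therefore nonnegative and submodular, so its zeros are closed under sums. Its largest zero is a nonzero subspace, and is $\Gamma$-invariant because it is unique.
\end{proof}

\subsection{Dephased phase states}
\Noise*
\begin{proof}
Dephasing commutes with the diagonal unitaries $|y\rangle\mapsto(-1)^{f(y)}|y\rangle$, so the noisy ensemble is GU. Write $\chi^{(\lambda)}$ and $T^{(\lambda)}$ for its parameters. Each qubit of its generator has the purification $2^{-1/2}\sum_{y\in\{0,1\}}|y\rangle|e_y\rangle$ with $\langle e_0|e_1\rangle=\lambda$. Let $Y$ be uniform on $\bF_2^N$, let $E_i$ be in the state $|e_{Y_i}\rangle$, and put $Z=(f(Y))_{f\in V}$ for a subspace $V\leq\mathcal C$. By the proof of Proposition~\ref{prop:walk}, $\chi^{(\lambda)}(V)=H(Z|E^N)$ and $\chi^{(1)}(V)=H(Z)$. We may assume $\lambda<1$.

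Set $\eta=1-\frac23\lambda^2$. We claim that every function $Z'$ of $Y$ satisfies
\begin{align}\label{eq:sdpi}
I(Z';E_i)\leq\eta\,I(Z';Y_i).
\end{align}
Let $q(u)=1-h_2\big(\frac{1+\sqrt u}2\big)$ and $s=\bE[(-1)^{Y_i}|Z']$. Given $Z'$, the Bloch vector of $E_i$ has squared length $\lambda^2+(1-\lambda^2)s^2$. Thus
\[
I(Z';Y_i)=\bE\,q(s^2),\qquad I(Z';E_i)=\bE\,q\big(\lambda^2+(1-\lambda^2)s^2\big)-q(\lambda^2).
\]
We have the expansions
\[
q'(u)=\frac1{2\ln2}\sum_{j\geq0}\frac{u^j}{2j+1},\qquad
g(u)\coloneqq(1-u)q'(u)=\frac1{2\ln2}\Big(1-\sum_{j\geq1}\frac{2u^j}{4j^2-1}\Big).
\]
They show that $g$ is concave and that $g'\leq-\frac23q'$. Hence $g(u+\lambda^2(1-u))\leq\eta\,g(u)$. Dividing by $1-u$ gives $(1-\lambda^2)\,q'(\lambda^2+(1-\lambda^2)u)\leq\eta\,q'(u)$, and integrating over $[0,s^2]$ proves \eqref{eq:sdpi}.

The standard tensorization argument now applies. The pairs $(Y_i,E_i)$ are independent and $E_{<i}$ can be prepared from $Y_{<i}$, so
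\[
I(Z;E^N)=\sum_iI(ZE_{<i};E_i)\leq\sum_iI(ZY_{<i};E_i)\leq\eta\sum_iI(ZY_{<i};Y_i)=\eta H(Z).
\]
Therefore $\chi^{(\lambda)}(V)\geq\frac23\lambda^2\chi^{(1)}(V)$ for every $V$. The lower bound of Theorem~\ref{thm:main} for the noiseless ensemble gives
\[
T^{(\lambda)}\leq\tfrac32\lambda^{-2}T^{(1)}=O_\epsilon(\lambda^{-2}k^{(1)}).
\]
The upper bound for the noisy ensemble then proves the first claim.

For fixed degree $d$ we have $n=\Theta(N^d)$ and $k^{(1)}=\Theta(N^{d-1})$ \cite{ABDY,ZL}, which gives the upper bound in the second claim. Conversely, $\chi^{(\lambda)}(\mathcal C)\leq Nq(\lambda^2)\leq N\lambda^2$, so $T^{(\lambda)}\geq n/(N\lambda^2)$.
\end{proof}

\section{Conclusion}
For ensembles generated by $\bF_2^n$, the Holevo bound on subgroups accounts for the sample complexity of discrimination up to logarithmic factors, whether the states are pure or mixed. For this class, the mixing problem of \cite{ZL} can therefore be estimated from single-copy entropies alone. The underlying fact is that the polynomial Freiman--Ruzsa theorem holds with quantum side information.

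Several questions remain. We do not know whether the second factor $\log(2n)$ in Theorem~\ref{thm:main} is needed. Lemma~\ref{lem:key} uses characteristic two, and the arrays of \cite{GGMT2} suggest a route to other groups of bounded exponent. Our bounds concern the number of copies and do not provide an efficient measurement. Finally, for ensembles without symmetry one can maximize the Holevo bound over all priors in place of subgroups. Whether that bound is always tight up to logarithms is not settled here.

\end{document}
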